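# Beating descent and trapping in deterministic derivative-free composite optimization near the critical Hölder exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $f+h$ in fixed dimension $n$. The gradient of $f$ satisfies a Lipschitz–Hölder condition with exponent $\beta$ and known constants, and $h$ is a known convex function, possibly nonsmooth and nonseparable. Descent methods reach $\epsilon$-stationarity with $O(\epsilon^{-(\beta+1)/\beta})$ evaluations, and trapping methods with $O(\epsilon^{-(n-1)})$. For every $n\ge4$ and every $\beta$ in an open interval around $1/(n-2)$, we give a deterministic derivative-free method whose exponent is strictly smaller than both. For large $n$ the interval contains $[0.87/n,\,1/(n-2)]$. The method forces a sublevel set either to resemble a tree, which can be searched quickly, or to contain a loop that reveals a stationary point. Only evaluations of $f$ are counted, and the constants depend on $n$.

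**Keywords:** derivative-free optimization; worst-case evaluation complexity; composite minimization; Hölder gradient; critical point theory.

**AMS Subject Classification:** 90C56; 90C60; 90C26; 68Q25.

## 1 Introduction

Our subject is the problem

$$\text{Minimize } F(x):=f(x)+h(x)\ \text{ subject to } x\in\mathbb R^n. \tag{1.1}$$

Here $f=g_1+g_2$, where $\nabla g_1$ is Lipschitz and $\nabla g_2$ is $\beta$-Hölder, and $h$ is convex. We call $x$ *$\epsilon$-stationary* if $\operatorname{dist}(0,\nabla f(x)+\partial h(x))\le\epsilon$. When $f$ comes from an expensive simulation with few parameters, the natural measure of cost is the number of its evaluations as $\epsilon\to0$ with $n$ fixed.

In [1], Amaral analyzed a cyclic block method with finite differences for (1.1). His main theorem bounds the number of iterations needed to meet a blockwise stopping test by $O(\epsilon^{-(\beta+1)/\beta})$. This exponent is standard for regularized first-order methods under Hölder continuity [4]. Subsequent work includes more flexible block methods [2] and a finite-difference proximal method for $\beta=1$ [8].

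A second line of work, begun by Vavasis [11], exploits the fixed dimension. In [3], Bubeck and Mikulincer introduced gradient flow trapping. In [7], Hollender and Zampetakis obtained the bound $O(\epsilon^{-(n-1)})$ for $h=0$ and Lipschitz gradients. Trapping under Hölder and higher-order smoothness is developed in [12]. To our knowledge, the best deterministic exponent available for (1.1), even with $h=0$, is

$$\kappa_0=\min\{n-1,\ (\beta+1)/\beta\}.$$

For Lipschitz gradients, [13] studies the optimality of gradient descent in fixed dimension and the gains from randomization. We consider deterministic methods only.

We show that $\kappa_0$ is not the optimal exponent in general. Put

$$\alpha=(n-1)\min\Big\{\frac{\beta}{1+\beta},\frac{1+\beta}{n+\beta}\Big\},\qquad \tau=\frac{\alpha\,(2+(n-1)\beta)}{2n+(n-1)\alpha},\qquad \kappa=\frac{1+\beta}{\beta+\frac1n-\frac{\tau}{1+\tau}}. \tag{1.2}$$

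Suppose that $n\ge4$, $\beta<1$ and $\tau<1/(n-1)$. The last condition holds for all $\beta\le1/(n-2)$ and slightly beyond. Given the smoothness constants and a bound on the initial gap, our method finds an $\epsilon$-stationary point with $\tilde O(\epsilon^{-\kappa})$ values of $f$ (Theorem 3).

Throughout this range $\kappa<(\beta+1)/\beta$. On an interval around the critical value $\beta=1/(n-2)$, where the two classical exponents coincide, we have $\kappa<\kappa_0$ (Corollary 1). We also check that $\kappa_0$ is attainable for general convex $h$ (Proposition 1). We obtain no gain over $\kappa_0$ when $n\le3$, when $n\ge3+1/\beta$, or when $\beta$ is much smaller than $1/n$.

The method evaluates $F$ on the codimension-two skeleton of a grid and then descends below all the values found there. The current sublevel set then lies in the complement of the skeleton, which has the homotopy type of a graph. If the sublevel set winds around no cycle of this graph, it can be searched like a tree. If it does, a stationary point must exist, and we locate it.

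Several ingredients are borrowed. Local search by separators comes from [9], alternating cuts with descent from [3], and summable increments of the slope from [7]. Our deformations are an approximate version of those defining the weak slope [5, 6], and the loop argument is a quantitative linking argument [10]. The contribution is to turn these topological tools into a saving of evaluations.

Section 2 collects the auxiliary results. Section 3 describes the method and Section 4 bounds its complexity. Section 5 lists some values of the exponent, and Section 6 concludes.

## 2 Notation and auxiliary results

We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the sup-norm. The set $B(c,r)=\{y:|y-c|\le r\}$ is a cube, and $\mathbf e_i$ is the $i$-th coordinate vector. Put $X=\operatorname{dom}h$ and $\gamma=\beta/(1+\beta)$. Constants in $O(\cdot)$ depend only on $n$ and $\beta$ from now on, and $\tilde O$ also hides powers of a logarithm.

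**Assumption 1.** *The function $h$ is proper, convex and lower semicontinuous. The function $f$ is differentiable and*
$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|+M\|x-y\|^\beta\qquad\text{for all }x,y,$$
*where $\beta\in(0,1]$. A point $x^0\in X$ satisfies $F(x^0)-\inf F\le\Delta$, where $\Delta>0$. The method knows $h,L,M,\beta,\Delta$ and $x^0$.*

**Normalization.** Let
$$C_1=\sqrt n+5,\qquad C_0=2C_1+1,\qquad \bar M=n(L+M)+\Delta,\qquad \delta=\Big(\frac{\epsilon}{C_0\bar M}\Big)^{1/\beta},\qquad T=\delta^{-(1+\beta)}.$$
Replace $f(x)$ by $f(\delta x)/(\bar M\delta^{1+\beta})$, rescale $h$ likewise, and replace $x^0$ by $x^0/\delta$. The goal is now a $C_0$-stationary point, which we call a *solution*. We have $F(x^0)-\inf F\le T$, $T^\gamma=C_0\bar M/\epsilon$, and

$$\|\nabla f(x)-\nabla f(y)\|_1\le|x-y|^\beta\qquad\text{if }|x-y|^{1+\beta}\le T. \tag{2.1}$$

We assume that $\epsilon$ is small, so that $T$ is large.

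Let $|y-z|^{1+\beta}\le T$ and let $u$ lie on the segment $[y,z]$. Expanding $f$ at $u$ by (2.1) and using the convexity of $h$ gives

$$F(u)\le\max\{F(y),F(z)\}+|y-z|^{1+\beta}. \tag{2.2}$$

**Lemma 1.** *Let $C$ be a cube of side $w$, with $w^{1+\beta}\le T$, and let $G=F+\theta|\cdot-x|$, with $\theta\ge0$. With $n+2$ evaluations one obtains an affine function within $w^{1+\beta}$ of $f$ on $C$, and a point $y_C\in C$ of known value such that*
$$G(y_C)\le\inf_CG+2w^{1+\beta}.$$

*Proof.* Let $c$ be the center of $C$. By (2.1), forward differences with a small enough step give $g$ with $\|g-\nabla f(c)\|_1\le(w/2)^\beta$. The affine function $f(c)+\langle g,\cdot-c\rangle$ then has error at most $2(w/2)^{1+\beta}\le w^{1+\beta}$ on $C$. Substitute it for $f$ in $G$, minimize over $C$, and evaluate $f$ at the minimizer. □

We call this operation *probing $C$ for $G$*. Its value is $+\infty$ if $C$ misses $X$.

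**Definition 1.** A *$(\theta,e)$-deformation* of $B(c,r)$ for a function $\Phi$ is a continuous map $\eta:(B(c,r)\cap X)\times[0,r]\to X$ such that
$$|\eta(y,t)-y|\le t,\qquad \Phi(\eta(y,t))\le\Phi(y)-\theta t+e .$$
Unless stated otherwise, $\Phi=F$. Put $K=5\cdot9^n$ and $\rho=1/(5K)$. The cube $B(c,r)$ is *obstructed* if it has no $(1,\rho r)$-deformation.

The next three lemmas extract a solution from an obstructed cube.

**Lemma 2.** *Given $c$ and $r\le1$, with $n+1$ evaluations one either finds a solution or concludes that $B(c,r)$ has a $(2,0)$-deformation.*

*Proof.* Compute $g$ with $\|g-\nabla f(c)\|_1\le1$, and let $P(y)=\operatorname{prox}_h(y-g)$. Then $y-g-P(y)\in\partial h(P(y))$. If $\|P(c)-c\|\le C_1$, the stationarity residual at $P(c)$ is at most $C_1+1+C_1^\beta\le C_0$, so $P(c)$ is a solution.

Otherwise, let $y\in B(c,r)\cap X$ and $d=P(y)-y$. Since $I-P$ is nonexpansive, $\|d\|>5$. The subgradient inequality gives
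$$h(y+d)-h(y)+\langle g,d\rangle\le-\|d\|^2.$$
Put $\eta(y,t)=y+td/\|d\|$. By convexity, this move lowers $h+\langle g,\cdot\rangle$ by at least $5t$. It raises $f-\langle g,\cdot\rangle$ by at most $3t$, because $\|\nabla f-g\|_1\le3$ on $B(c,2)$. □

**Lemma 3.** *Let $r'\le r$, and let $c_1,\dots,c_N$ be the points of $c+\frac{r'}2\mathbb Z^n$ in $B(c,3r)$. If every $B(c_i,r')$ has a $(\theta,e)$-deformation $\eta_i$, then $B(c,r)$ has a $(\theta-Ke/r',\,9^ne)$-deformation.*

*Proof.* Choose continuous functions $\chi_i$ with values in $[0,1]$, equal to $1$ on $B(c_i,r'/2)$ and to $0$ outside the interior of $B(c_i,r')$. *Step $i$* moves the current point $z$ along $\eta_i(z,\cdot)$ for time $r'\chi_i(z)$, and does nothing if $\chi_i(z)=0$. A *sweep* performs steps $1,\dots,N$ in order. Let $\eta(y,t)$ be the position at time $t\le r$ when sweeps are repeated from $y$.

Each step moves the point by at most its duration. Hence $|\eta(y,t)-y|\le t$, and the trajectory stays in $B(c,2r)$ up to time $r$.

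A sweep that starts at $z\in B(c,2r)$ lasts at least $r'/4$. Indeed, $|z-c_i|\le r'/4$ for some $i$. If less than $r'/4$ has elapsed before step $i$, then that step lasts $r'$.

Thus $\lceil4r/r'\rceil$ sweeps suffice. Truncating the duration of each step at the remaining time expresses $\eta$ as a finite composition of continuous maps, so $\eta$ is continuous.

Divide $[0,t)$ at the starting times of sweeps and at the multiples of $r'$. This gives at most $1+5t/r'$ pieces. The steps of positive duration that start in one piece have distinct indices, and their centers lie within $2r'$ of the starting point of the first. There are therefore at most $9^n$ of them. Each contributes an error $e$, so
$$F(\eta(y,t))\le F(y)-\theta t+9^n(1+5t/r')e.\qquad\square$$

**Lemma 4.** *There is a deterministic procedure that, given $B(c,r)$ with $1\le r\le T$, uses $O(r^{\gamma n})$ evaluations and either returns a solution or reports failure. It returns a solution whenever $B(c,r)$ is obstructed.*

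*Proof.* Put
$$r_k=rK^{-k},\qquad e_k=\frac{\rho r_k}{(k+1)^2},\qquad \vartheta_k=\sum_{i=0}^k\frac1{(i+1)^2}<2.$$
Suppose that $B(c,r)$ is obstructed. Starting from $c^0=c$, we construct cubes $B(c^k,r_k)$ with no $(\vartheta_k,e_k)$-deformation.

While $r_k>1$, cover $B(c^k,5r_k)$ by cubes of side $e_{k+1}^{1/(1+\beta)}$. The affine functions of Lemma 1, added to $h$, give a known function $\Phi$ within $e_{k+1}$ of $F$ on $B(c^k,5r_k)\cap X$.

Consider the small cubes of Lemma 3 for $B(c^k,r_k)$, with $r'=r_{k+1}$. Suppose that all of them had a $(\vartheta_{k+1},3e_{k+1})$-deformation for $\Phi$. These would be $(\vartheta_{k+1},5e_{k+1})$-deformations for $F$. Since
$$\frac{5Ke_{k+1}}{r_{k+1}}=\vartheta_{k+1}-\vartheta_k,\qquad 5\cdot9^ne_{k+1}\le e_k,$$
Lemma 3 would contradict the property of $B(c^k,r_k)$.

So some small cube has no $(\vartheta_{k+1},3e_{k+1})$-deformation for $\Phi$. Take the first such cube as $B(c^{k+1},r_{k+1})$. This choice depends only on $\Phi$ and needs no evaluations. The chosen cube has no $(\vartheta_{k+1},e_{k+1})$-deformation for $F$.

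Once $r_k\le1$, Lemma 2 gives a solution. On a general input, report failure if no small cube qualifies or if Lemma 2 gives no solution. The cost is
$$O\Big(\sum_k(k+2)^{2n}r_k^{\gamma n}\Big)=O(r^{\gamma n}).\qquad\square$$

The last two lemmas of this section allow us to recognize obstructed cubes.

**Lemma 5.** *Let $y\in X$, and suppose that $B(y,r)$ has a $(\theta,e)$-deformation with $e<\theta r$. Then there is a continuous path $p$ in $B(y,r)\cap X$ from $y$ to $\partial B(y,r)$ such that*
$$|p(t)-y|\le t,\qquad F(p(t))\le F(y)-\theta t+e(1+t/r).$$

*Proof.* Apply the deformation repeatedly, for time $r$ each, and stop on reaching the boundary. Every complete application lowers $F$ by at least $\theta r-e>0$. As $F$ is bounded below, the boundary is reached. □

**Lemma 6.** *Let $\Gamma$ be a loop in $B(x,R)\cap X$ on which $F\le v$. Suppose that $e\ge2R$ and $(2R)^{1+\beta}\le T$. Let $I\ge0$ be the least integer with $2^Ie\ge(2R)^{1+\beta}$. If $\Gamma$ is not null-homotopic in $\{F\le v+e\}$, then one of the cubes $B(x,4\cdot2^ie)$, $1\le i\le I$, is obstructed.*

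*Proof.* Suppose that none is obstructed. Call a continuous disc in $X$ with boundary $\Gamma$ an *$H$-disc* if $F\le v+H$ on it, and $F\le v-H$ at its points $y$ with $|y-x|\ge3H$. By (2.2), the cone over $\Gamma$ from one of its points is a $2^Ie$-disc.

Take an $H$-disc with $H=2^ie$, where $i\ge1$. Let $\eta$ be a $(1,4\rho H)$-deformation of $B(x,4H)$, and note that $4\rho H\le H/2$. Choose a continuous $\chi$ with values in $[0,1]$, equal to $1$ on $B(x,3H)$ and to $0$ outside the interior of $B(x,4H)$.

Replace each point $y$ of the disc by $\eta(y,3H\chi(y))$, leaving points outside $B(x,4H)$ fixed. Then attach the cylinder $\eta(\Gamma\times[0,3H])$. The result is again a disc with boundary $\Gamma$. Its points are of three kinds.

- The image of a point with $|y-x|\le3H$ has $F\le v+H-3H+H/2\le v-H/2$.
- The image of any other point has $F\le v-H+H/2=v-H/2$.
- A point of the cylinder at time $t$ has $F\le v-t+H/2$. If its distance from $x$ is at least $3H/2$, then $t\ge H$, because $R\le H/2$.

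So the new disc is an $H/2$-disc. By induction there is an $e$-disc, a contradiction. □

## 3 Descent along a tree of cubes

For a power of two $w$, a *$w$-cell* is a closed cube of the grid $w\mathbb Z^n$. For $r\ge1$, let $\hat w(r)$ be the largest power of two, possibly less than $1$, with $\hat w(r)^{1+\beta}\le r/16$.

**Jumps.** Let $G=F+\theta|\cdot-x|$ with $0\le\theta\le\frac12$, let $y\in X$, and let $U$ be a union of $\hat w(r)$-cells. A *jump of radius $r$ in $U$* probes, for $G$, all $\hat w(r)$-cells in $U$ that meet $\partial B(y,r)$. It *succeeds* if the best value is at most $G(y)-r/4$, and then the best point replaces $y$. A jump costs $O(r^{\gamma(n-1)})$ evaluations.

If $B(y,r)$ is not obstructed, Lemma 5 gives a path from $y$ to $\partial B(y,r)$, of duration at least $r$, with $G(p(t))\le G(y)-(\frac12-\rho)t+\rho r$. Hence

$$G\le G(y)+\rho r\ \text{ along the path},\qquad G\le G(y)-\tfrac38r\ \text{ at its end}. \tag{3.1}$$

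The probing error is at most $r/8$. So the jump succeeds if this path lies in $U$.

**The tree search.** Fix powers of two $w,\ell$ and numbers $r,E,s$. Put $e=w^{1+\beta}$ and suppose that

$$1\le w\le\ell\le E\le s\le e/8,\qquad 1\le r\le\ell,\qquad 512\,s^{1+\beta}\le T. \tag{3.2}$$

We call the $\ell$-cells *rooms*. The *skeleton* $Z$ consists of the points with at least two coordinates in $\ell\mathbb Z$. The search starts at a point $x\in X$ such that

$$F>F(x)+8e\quad\text{on every $w$-cell that meets } Z\cap B(x,4s). \tag{3.3}$$

A $w$-cell $C$ that meets $B(x,3s)$ is *low* if its probe for $F$ gives $F(y_C)\le F(x)+3e$. Two cells are *adjacent* if they intersect.

By (3.3), low cells miss $Z$. So if adjacent low cells $C,C'$ lie in rooms $Q,Q'$, then either $Q'=Q$ or $Q'=Q\pm\ell\mathbf e_i$ for some $i$. Let $\mathbb F_n$ be the free group on $a_1,\dots,a_n$. Assign to the step $C\to C'$ the identity in the first case and $a_i^{\pm1}$ in the second. The *word* of a walk through low cells is the product of its steps.

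---

**Algorithm 1. Tree search from $x$**

Set $y=x$ and $G=F+\frac12|\cdot-x|$. Whenever an update gives $|y-x|\ge s$, **return** $y$ immediately.

**Step 1.** Probe for $F$ all $w$-cells that meet $B(x,3s)$. Fix a cell $C_x\ni x$, and let $\mathcal C$ be its connected component among the low cells. If some closed walk in $\mathcal C$ has a nontrivial word, **stop**. Otherwise label each $C\in\mathcal C$ by the word of any walk from $C_x$ to $C$.

**Step 2.** In the Cayley tree of $\mathbb F_n$, choose a vertex $u$ whose removal leaves components each containing the labels of at most half the cells of $\mathcal C$. Let $Q$ be the room reached from the room of $C_x$ by following $u$. Let $U$ be the union of the cells of $\mathcal C$. Probe for $G$ the $\hat w(E)$-cells in $U$ that meet $\partial Q$. Replace $y$ by the best point found if this lowers $G$.

**Step 3.** Make jumps of radius $r$ in $U$ until they have lowered $G(y)$ by more than $2E$. If a jump fails, **stop**.

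**Step 4.** Split $\mathcal C$ into the cells contained in $Q$ and the other cells, and split both parts into connected components. Replace $\mathcal C$ by a component with a cell containing $y$. If this component lies in $Q$, **stop**. Otherwise go to Step 2.

---

The vertex $u$ exists, being a centroid of a weighted tree. By (3.2), $\hat w(r)$ and $\hat w(E)$ are at most $w$, so $U$ is a union of cells of either size.

**Lemma 7.** *If Algorithm 1 stops in Step 1, there is a loop in $B(x,4s)\cap X$ on which $F\le F(x)+7e$ and which is not null-homotopic in $\{F\le F(x)+8e\}$.*

*Proof.* Take a closed walk with nontrivial word, and let $\Gamma$ be the polygon through the points $y_C$ of its cells. It lies in $B(x,4s)\cap X$. By (2.2), on $\Gamma$ we have
$$F\le F(x)+3e+(2w)^{1+\beta}\le F(x)+7e.$$
In particular $\Gamma$ misses $Z$, by (3.3).

Consider the facets of the rooms that meet $B(x,3s)$, and let $Z_0$ be the union of their relative boundaries. Then $Z_0\subset Z\cap B(x,4s)$, so $\{F\le F(x)+8e\}$ misses $Z_0$. It suffices to show that $\Gamma$ is not null-homotopic in $\mathbb R^n\setminus Z_0$.

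For such a facet $S$, normal to $\mathbf e_i$, let $d(q)$ be the distance from $q\in S$ to the relative boundary of $S$. The open double pyramids
$$\{q+t\mathbf e_i:\ q\in S,\ |t|<d(q)\}$$
are pairwise disjoint. Indeed, within either adjacent room, a point of this set is closer to $S$ than to any other facet.

Take a wedge of $n$ circles, each written as $[-1,1]/\{\pm1\}$. Send $q+t\mathbf e_i$ to the point $t/d(q)$ of the $i$-th circle, and send all points outside the pyramids to the base point. This map is continuous on $\mathbb R^n\setminus Z_0$.

Each edge of $\Gamma$ lies in a set $(Q\cup Q')\setminus Z$, where the rooms $Q,Q'$ are equal or share a facet. This set is star-shaped about its center. Joining each vertex of $\Gamma$ to the center of its room therefore gives a homotopy, avoiding $Z$, from $\Gamma$ to the polygon through the room centers.

The image of the latter polygon in the wedge spells the word of the walk. This is a nontrivial element of the fundamental group $\mathbb F_n$ of the wedge. □

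**Theorem 1.** *Suppose that Assumption 1, (3.2) and (3.3) hold. Algorithm 1 returns or stops after*
$$O\Big((s/w)^n+(1+\log s)\Big[\big(\ell/E^{1/(1+\beta)}\big)^{n-1}+E\,r^{\gamma(n-1)-1}\Big]\Big) \tag{3.4}$$
*evaluations. If it returns $y$, then $|y-x|\ge s$ and $F(y)\le F(x)-\frac12|y-x|$. If it stops, a solution is found with $O(s^{\beta n})$ further evaluations.*

*Proof.* The value $G(y)$ never increases, which gives the assertion about a returned point. We claim that $y$ always lies in a cell of $\mathcal C$ and that the following invariant holds.

> (I) If $z\in B(x,3s)$ lies in a cell of $\mathcal C$ and $G(z)\le G(y)+E$, then every $w$-cell containing $z$ belongs to $\mathcal C$.

After Step 1, such a point has $F(z)\le F(x)+e$. By Lemma 1, all cells containing it are low. They are pairwise adjacent, so (I) holds. Steps 2 and 3 keep $y$ in $U$ and do not increase $G(y)$, so they preserve (I).

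Let $y'$ be the point at the end of Step 2. By Lemma 1, $G\ge G(y')-E$ on $U\cap\partial Q$. After Step 3 we have $G(y)+E<G(y')-E$. So a point $z$ as in (I) does not lie on $\partial Q$, and the cells containing it are all in $Q$ or all outside $Q$. They therefore belong to one component in Step 4, and (I) is preserved.

Invariant (I) says that such points $z$ are interior to the union of the cells of $\mathcal C$. This union is closed. Hence a path from $y$ that remains in $B(x,3s)\cap\{G\le G(y)+E\}$ cannot leave it.

This applies to the paths in (3.1) for every radius up to $2\ell$, because $|y-x|<s$ and $2\rho\ell\le E$. We can now examine the three stops.

- In Step 1, apply Lemmas 7 and 6 with $R=4s$ and $v=F(x)+7e$. They give an explicit list of cubes, one of which is obstructed. The radii form a geometric sequence bounded by $8(8s)^{1+\beta}\le512s^{1+\beta}\le T$.
- In Step 3, the failure of the jump shows that $B(y,r)$ is obstructed.
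- In Step 4, no path inside $Q$ leads from $y$ to $\partial B(y,2\ell)$. So $B(y,2\ell)$ is obstructed.

In each case, applying Lemma 4 to the cubes in question gives a solution with $O(s^{(1+\beta)\gamma n})=O(s^{\beta n})$ evaluations.

It remains to count evaluations. Step 1 uses $O((s/w)^n)$. Each execution of Steps 2 and 3 uses at most a constant times the bracket in (3.4), since there are at most $8E/r+1$ jumps.

If Step 4 leads back to Step 2, the new $\mathcal C$ has no cell in $Q$, and hence no cell labeled $u$. Adjacent cells have equal or adjacent labels, so all its labels lie in one component of the tree with $u$ removed. Thus the number of cells has at least halved, and there are $O(1+\log s)$ rounds. □

**Securing condition (3.3).** With $\alpha$ and $\tau$ as in (1.2), put
$$\lambda=n\tau/\alpha,\qquad \mu=1-(n-1)\tau,\qquad \theta_j=\frac{j+2}{4(j+1)}\in\Big(\frac14,\frac12\Big].$$
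At level $j$ we use the following parameters:

- $w$ is the largest power of two with $e=w^{1+\beta}\le2^j/(24(j+1)^2)$;
- $\ell$ is the largest power of two with $\ell\le w^\lambda$, and $s=w^{1+\tau}$;
- $(r,E)=(\ell,\ell)$ if $\alpha\le1$, and $(r,E)=(1,\ell^\alpha)$ otherwise.

The base level $j_0$ is a constant fixed in Section 4.

---

**Algorithm 2. Descent at level $j\ge j_0$ from $a\in X$**

Set $G=F+\theta_j|\cdot-a|$. A stop in any subroutine stops the whole method.

**Step 0.** If $j=j_0$, make $4\cdot2^j$ jumps of radius $1$ in $\mathbb R^n$ from $a$ and return the result. If one of them fails, stop.

**Step 1.** Probe for $G$ all $w$-cells that meet $Z\cap B(a,5\cdot2^j)$. Let $b$ be the best point among these probes and $a$.

**Step 2.** Let $x$ be the result of Algorithm 2 at level $j-1$ from $b$.

**Step 3.** While $F(x)>F(a)-2^j$, replace $x$ by the result of Algorithm 1 from $x$. Then return $x$.

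---

## 4 Convergence and complexity analysis

In Lemma 8 and Theorems 2 and 3 we assume that

$$n\ge4,\qquad 0<\beta<1,\qquad \tau<1/(n-1). \tag{4.1}$$

Thus $0<\mu<1$. If $\beta\le1/(n-2)$, then $\alpha=\gamma(n-1)\le1$. Otherwise $\alpha=(n-1)(1+\beta)/(n+\beta)>1$. The definitions also give

$$2\lambda+(n-1)\tau=2+(n-1)\beta,\qquad \alpha\lambda=n\tau=1+\tau-\mu,\qquad \frac{1+\beta}{\kappa}=\beta+\frac{\mu}{n(1+\tau)}. \tag{4.2}$$

**Lemma 8.** *Under (4.1), we have $1<\lambda<1+\tau<1+\beta$ and $\kappa<\min\{n,(\beta+1)/\beta\}$.*

*Proof.* The inequality $\lambda>1$ is equivalent to $\alpha<n\beta$, which holds. The first identity in (4.2) then gives $\tau<\beta$.

If $\alpha\ge1$, the second identity gives $\lambda<1+\tau$. Suppose that $\alpha<1$ and $\lambda\ge1+\tau$. The first identity gives $\tau\le(n-1)\beta/(n+1)$. The second gives
$$\tau\ge\frac{\alpha}{n-\alpha}=\frac{(n-1)\beta}{n+\beta}.$$
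These contradict $\beta<1$.

Finally, $n\tau=\alpha\lambda<\alpha(1+\beta)\le(n-1)\beta$. So the denominator of $\kappa$ in (1.2) exceeds $(1+\beta)/n$. It also exceeds $\beta$, because $\mu>0$. □

By Lemma 8 and the inequality $\alpha\lambda<1+\tau$, we can fix $j_0=j_0(n,\beta)$ such that the first two conditions in (3.2) hold at all levels $j>j_0$.

Let $J$ be the largest integer with $2^J\le T^{\kappa/(n(1+\tau))}$. For large $T$ we have $J>j_0$ and $2^J\le T$. At every level $j\le J$,

$$s^{1+\beta}=e^{1+\tau}\le T^{\kappa/n}. \tag{4.3}$$

As $\kappa<n$, the last condition in (3.2) also holds for large $T$.

**Theorem 2.** *Suppose that Assumption 1 and (4.1) hold, and let $j_0\le j\le J$. Algorithm 2 uses $\tilde O(2^{j(1-\mu/(1+\beta))})$ evaluations. Either it returns $x$ with*
$$F(x)\le F(a)-\max\{2^j,\ \theta_j|x-a|\}, \tag{4.4}$$
*or it stops, and then a solution is found with $O(T^{\gamma\kappa})$ further evaluations.*

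*Proof.* At level $j_0$ the cost is $O(1)$. If all jumps succeed, they lower $G$ by at least $2^j$, which implies (4.4). If one fails, (3.1) shows that a cube of radius $1$ is obstructed, and Lemma 4 applies.

Let $j>j_0$ and argue by induction. By Lemma 1, $G\ge G(b)-2e$ on the cells probed in Step 1. Suppose that Step 2 returns $x$, and put $d=F(b)-F(x)$. Then $d\ge\max\{2^{j-1},\theta_{j-1}|x-b|\}$. Since $1-\theta_j/\theta_{j-1}=(j+1)^{-2}$,

$$G(x)\le G(b)-d+\theta_j|x-b|\le G(b)-\frac{2^{j-1}}{(j+1)^2}\le G(b)-12e. \tag{4.5}$$

Consider a pass through Step 3 with $G(x)\le G(b)-12e$. We have $G(x)\le F(a)$ and $F(x)>F(a)-2^j$, so $|x-a|<4\cdot2^j$. Since $4s\le2^j$, every $w$-cell meeting $Z\cap B(x,4s)$ was probed in Step 1. A point $z$ of such a cell satisfies $|z-x|\le5s$, and therefore
$$F(z)-F(x)\ge G(z)-G(x)-\tfrac52s\ge10e-\tfrac52s>8e .$$
This is (3.3), so Theorem 1 applies.

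If the tree search stops, a solution costs $O(s^{\beta n})$ further evaluations, which is $O(T^{\gamma\kappa})$ by (4.3). If it returns, then $F$ drops by at least $s/2$, and $G$ does not increase because $\theta_j\le\frac12$. So the bound (4.5) persists, there are $O(2^j/s)$ passes, and the final point satisfies (4.4).

For both choices of $(r,E)$, the bracket in (3.4) is $O(\ell^\alpha)=O(w^{n\tau})$. Also $(s/w)^n=w^{n\tau}$. By (4.2), Step 3 costs
$$\tilde O\big(2^jw^{n\tau-1-\tau}\big)=\tilde O\big(2^jw^{-\mu}\big).$$
Since $2^j=\tilde O(w^{1+\beta})$, Step 1 costs
$$O\big((2^j/\ell)^2(2^j/w)^{n-2}\big)=\tilde O\big(w^{2+n\beta-2\lambda}\big)=\tilde O\big(w^{1+\beta-\mu}\big).$$
Both costs are $\tilde O(2^{j(1-\mu/(1+\beta))})$. Step 2 makes a single recursive call, so summing over the levels completes the proof. □

**Theorem 3.** *Suppose that Assumption 1 and (4.1) hold. For all sufficiently small $\epsilon$, a deterministic method finds a point $x$ with $\operatorname{dist}(0,\nabla f(x)+\partial h(x))\le\epsilon$ using*
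$$\tilde O\big((\bar M/\epsilon)^{\kappa}\big)$$
*values of $f$ and no derivatives, where $\kappa$ is given by (1.2).*

*Proof.* Starting from $x^0$, call Algorithm 2 at level $J$ repeatedly, each time from the last point returned. Every completed call lowers $F$ by at least $2^J$. So one of the first $\lfloor T/2^J\rfloor+1$ calls stops.

By Theorem 2 and the last identity in (4.2), these calls cost
$$\tilde O\big(T\,2^{-J\mu/(1+\beta)}\big)=\tilde O\Big(T^{1-\frac{\kappa\mu}{(1+\beta)n(1+\tau)}}\Big)=\tilde O(T^{\gamma\kappa}).$$
A solution then costs $O(T^{\gamma\kappa})$ further evaluations. Finally, $T^\gamma=C_0\bar M/\epsilon$. □

**Corollary 1.** *Let $n\ge4$. Condition (4.1) holds for all $0<\beta\le1/(n-2)$. On an open interval containing $1/(n-2)$, condition (4.1) holds and $\kappa<\kappa_0$. For large $n$, this interval contains $[0.87/n,\,1/(n-2)]$.*

*Proof.* At $\beta=1/(n-2)$ we have $\kappa_0=n-1$ and $\alpha=1$. Substitution gives
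$$\mu=\frac{n-3}{(n-2)(3n-1)}>0,\qquad \kappa=(n-1)\Big(1+\frac{(n-2)(n-3)}{n(3n^2-4n-3)}\Big)^{-1}<n-1.$$
The first assertion follows because $\tau$ increases with $\beta$. The second follows by continuity.

For the third, write $\beta=c/n\le1/(n-2)$, so that $\kappa_0=n-1$. Expanding (1.2), uniformly in $c$, gives
$$n\tau=c-\frac{2c(1+c)}{(2+c)n}+O(n^{-2}),\qquad \kappa=n-\frac{c^2(c+3)}{c+2}+O(n^{-1}),$$
where the implied constants are absolute. The last fraction is increasing in $c$ and exceeds $1.02$ at $c=0.87$. □

For the remaining parameters, we record that both classical exponents hold for Problem (1.1). The second half of the proof is the trapping argument of [7], with Lemma 1 in place of point evaluations.

**Proposition 1.** *Under Assumption 1, for $n\ge2$ and small $\epsilon$, a deterministic method finds an $\epsilon$-stationary point with $O((\bar M/\epsilon)^{\kappa_0})$ values of $f$.*

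*Proof.* Jumps of radius $1$ with $G=F$ succeed at most $4T$ times. A failure yields a solution by (3.1) and Lemma 4. This costs $O(T)$ evaluations and gives the exponent $(\beta+1)/\beta$.

For the exponent $n-1$, maintain a cube $A$ of side $d_k=4T2^{-k}$ and a point $y\in A\cap X$ with
$$F(z)>F(y)-\vartheta_k|z-y|\qquad\text{for all }z\in\partial A,$$
where $\vartheta_k$ is as in Lemma 4. This holds for $k=0$, $y=x^0$ and $A=B(x^0,2T)$.

Divide $A$ into $6^n$ equal subcubes. Cover the dividing hyperplanes by small cubes inside $A$, and probe these for $G=F+\vartheta_k|\cdot-y|$ with error at most $d_k/(7(k+2)^2)$. Let $y'$ be the best point among the probes and $y$. Let $A'\subset A$ be a cube made of $3^n$ subcubes that contains the subcube of $y'$ and all its neighbors.

If $z\in\partial A'\cap\partial A$, then $G(z)>G(y')$. Any other $z\in\partial A'$ has $|z-y'|\ge d_k/6$ and $G(z)\ge G(y')-d_k/(7(k+2)^2)$. In both cases the invariant holds for $(A',y',k+1)$.

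When $d_k\le1$, the cube $B(y,1)$ has no $(2,0)$-deformation. Otherwise the path of Lemma 5 would violate the invariant where it meets $\partial A$. Lemma 2 then gives a solution. The total cost is
$$O\Big(\sum_k(k+2)^{2n}d_k^{\gamma(n-1)}\Big)=O(T^{\gamma(n-1)}).\qquad\square$$

**Remark 1.** For nonseparable $h$, our criterion is stronger than a blockwise test. For $F(x)=\frac14\|x-(1,1)\|^2+|x_1-x_2|$, the origin minimizes $F$ along each coordinate, yet its stationarity residual is $1/\sqrt2$.

## 5 Numerical values of the exponent

Table 1 evaluates (1.2) for several pairs $(n,\beta)$ satisfying (4.1). The entries are rounded exponents of $1/\epsilon$, not results of experiments.

**Table 1.** Deterministic evaluation exponents.

| $n$ | $\beta$ | Descent: $(\beta+1)/\beta$ | Trapping: $n-1$ | Theorem 3: $\kappa$ |
|---|---|---|---|---|
| 4 | 1/2 | 3 | 3 | 2.95 |
| 5 | 1/3 | 4 | 4 | 3.91 |
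| 10 | 0.13 | 8.69 | 9 | 8.61 |
| 10 | 1/8 | 9 | 9 | 8.81 |
| 100 | 1/98 | 99 | 99 | 98.68 |
| 100 | 1/110 | 111 | 99 | 98.94 |

At $\beta=1/(n-2)$, the gain $\kappa_0-\kappa$ tends to $1/3$ as $n\to\infty$.

## 6 Conclusions

In every dimension $n\ge4$, there is an interval of Hölder exponents on which neither descent nor trapping is optimal among deterministic methods. The saving is polynomial in $1/\epsilon$, uses function values only, and allows an arbitrary proper closed convex term.

The result concerns evaluation complexity. Unlike the method of [1], ours needs the smoothness constants and solves convex subproblems in all variables, and its constants grow rapidly with $n$. The selection in Lemma 4 uses only known data, but we give no implementation or bound on its arithmetic cost. The point returned may be a saddle point whose value exceeds $F(x^0)$.

We do not claim that $\kappa$ is optimal. The exact deterministic exponent remains open, as does the existence of any gain in dimension three.
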